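# Nonidentifiability of Regression-Based Independent Vector Analysis (regIVA-G) via Hadamard's Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—The regIVA-G methodology separates a new dataset by comparing it with sources already recovered from other datasets. Gabrielson, Yang, Vu, Calhoun, and Adali proved that its numerical and analytic methods fail to identify a source exactly when that source and at least one other are uncorrelated with their regressors. Their proof uses the Fisher information matrix of independent component analysis for one method and an eigendecomposition for the other. We give a short elementary proof that treats both methods alike: each objective is a sum of terms that the true demixing matrix optimizes simultaneously. The only tools are a block determinant and Hadamard's inequality. The argument also yields all global optimizers of both objectives.**

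***Index Terms*—Independent Vector Analysis, Identifiability, Hadamard's Inequality.**

## I. Introduction

Joint blind source separation (JBSS) recovers latent sources from several linearly mixed datasets by using the dependence between corresponding sources. A group of corresponding sources, one per dataset, is called a source component vector (SCV). Independent vector analysis with a Gaussian model (IVA-G) [2] measures this dependence by correlation.

IVA-G becomes expensive when there are many datasets. The regIVA-G methodology [1], [3] therefore runs it on a small subset, freezes the resulting SCVs, and uses them as regressors for each further dataset. The regression step has a numerical version, regIVA-G-N, and an analytic version, regIVA-G-A. Theorem 1 of Gabrielson *et al.* [1] determines when they fail to identify a source.

Identifiability has been studied extensively when all demixing matrices are unknown. Vía *et al.* [4] argue through equivalently distributed sets of sources, while Anderson *et al.* [5] and Lahat and Jutten [6] analyze the Fisher information matrix (FIM); see the survey [7]. Freezing the regressors changes the answer. For example, two Gaussian SCVs with equal covariance matrices cannot be separated by IVA-G, but they need not obstruct the regression step.

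The closest work, and the only earlier proof for the regression step that we know, is [1]. For regIVA-G-N, it matches the likelihood gradient with that of independent component analysis (ICA) and imports the block structure of the ICA FIM. It then evaluates the blocks through score functions and applies a result on the diagonal of an inverse correlation matrix. For regIVA-G-A, it uses a complex factorization of a $T\times T$ matrix, with $T$ the number of samples, followed by an eigendecomposition.

The present proof differs in three ways:

- For regIVA-G-N, one evaluation of the cost and one application of Hadamard's inequality replace all four steps. No derivatives or ICA theory are needed. This is the main simplification.
- For regIVA-G-A, the diagonal quadratic form found in [1] follows from a single substitution, and is optimized by the same reasoning as the numerical cost.
- All global optimizers are found, whereas the FIM gives information only near the true demixing matrix.

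The ingredients are classical. Working with the product of the demixing and mixing matrices is standard [8]. Hadamard's inequality underlies the log-determinant criteria of Matsuoka *et al.* [9] and Pham [10]. Rotating two sources is the usual example of nonidentifiability in Gaussian ICA [11]. Our contribution is the observation that these ingredients suffice.

Section II sets up the model, and Section III recalls the two objectives. Section IV states and proves the theorem. Section V, which that proof does not use, recovers the FIM formulation of [1]. Section VI concludes.

## II. Problem Formulation

Only one new dataset is involved, so we omit the dataset superscript $[i]$ of [1]. The dataset is

$$\mathbf{x}=\mathbf{A}\mathbf{s},\qquad \mathbf{s}=[s_1,\dots,s_N]^\top,$$

where $\mathbf{A}\in\mathbb{R}^{N\times N}$ has columns $\mathbf{a}_n$. A subset of $K_b$ other datasets supplies the regressor SCVs $\tilde{\mathbf{s}}_1,\dots,\tilde{\mathbf{s}}_N\in\mathbb{R}^{K_b}$. All sources have zero mean and unit variance. Define

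$$\mathbf{C}_n=\mathrm{E}\{\tilde{\mathbf{s}}_n\tilde{\mathbf{s}}_n^\top\},\qquad \mathbf{c}_n=\mathrm{E}\{s_n\tilde{\mathbf{s}}_n\}.$$

The vector $\mathbf{c}_n$ is written $(\mathbf{c}_n^{[i]})_n$ in [1].

We work under the assumptions of [1, Sec. V]:

- Sample covariances are replaced by true covariances ($T\to\infty$).
- The appended SCVs $[\tilde{\mathbf{s}}_n^\top,s_n]^\top$ are uncorrelated for different $n$.
- The data are whitened, so $\mathbf{A}$ is orthogonal.
- The regressors $\tilde{\mathbf{s}}_n$ are known without error.

For regIVA-G-N only, each appended SCV has a positive definite covariance matrix. This is implicit in [1], whose proof inverts these matrices. Without it, the cost below is not finite at the true demixing matrix.

A demixing matrix $\mathbf{W}$ with rows $\mathbf{w}_n^\top$ gives the estimates $y_n=\mathbf{w}_n^\top\mathbf{x}$. We write $\mathbf{e}_n$ for the $n$th standard basis vector and $\|\cdot\|$ for the Euclidean norm.

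## III. regIVA-G: Background

### A. regIVA-G-N (Numerical method)

The numerical method [1, Eq. (4)] minimizes, over invertible $\mathbf{W}$,

$$\mathcal{J}_{\mathrm{N}}(\mathbf{W})=\frac12\sum_{n=1}^N\log\det\operatorname{Cov}\begin{bmatrix}\tilde{\mathbf{s}}_n\\ y_n\end{bmatrix}-\log|\det\mathbf{W}|. \tag{1}$$

Multiplying a row of $\mathbf{W}$ by $t\ne0$ adds $\log|t|-\log|t|=0$ to (1). We may therefore take $\|\mathbf{w}_n\|=1$ for all $n$.

### B. regIVA-G-A (Analytic method)

The analytic method [1, Eq. (5)] maximizes, separately for each $n$ and subject to $\|\mathbf{w}_n\|=1$,

$$\mathcal{J}_{\mathrm{A},n}(\mathbf{w}_n)=\|\mathrm{E}\{y_n\tilde{\mathbf{s}}_n\}\|^2-\sum_{m\ne n}\|\mathrm{E}\{y_n\tilde{\mathbf{s}}_m\}\|^2. \tag{2}$$

## IV. regIVA-G Nonidentifiability Conditions

A *solution* of either method is a globally optimal $\mathbf{W}$ with unit rows. The source $s_n$ is *identifiable* by a method if every solution recovers it up to scale and permutation, that is, has $\pm\mathbf{a}_n^\top$ among its rows.

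**Theorem 1 (regIVA-G nonidentifiability conditions [1]).** *Under the assumptions of Section II, for each of regIVA-G-N and regIVA-G-A, the source $s_n$ is nonidentifiable if and only if $\mathbf{c}_n=\mathbf{0}$ and $\mathbf{c}_m=\mathbf{0}$ for some $m\ne n$. In all other cases, every solution has $\mathbf{w}_n=\pm\mathbf{a}_n$.*

*Proof:* Let $Z=\{m:\mathbf{c}_m=\mathbf{0}\}$, and let $\mathbf{G}=\mathbf{W}\mathbf{A}$ have entries $g_{nm}$ and rows $\mathbf{g}_n^\top$. Since $\mathbf{A}$ is orthogonal, these rows are unit vectors, and $\mathbf{w}_k=\pm\mathbf{a}_n$ is equivalent to $\mathbf{g}_k=\pm\mathbf{e}_n$. Since $y_n=\sum_m g_{nm}s_m$ and different SCVs are uncorrelated,

$$\mathrm{E}\{y_n^2\}=1,\qquad \mathrm{E}\{y_n\tilde{\mathbf{s}}_m\}=g_{nm}\mathbf{c}_m. \tag{3}$$

We substitute (3) into each objective and show that its solutions are described by the pattern

$$\mathbf{g}_n=\pm\mathbf{e}_n\ \text{ for } n\notin Z,\qquad g_{nm}=0\ \text{ for } n\in Z,\ m\notin Z. \tag{4}$$

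### A. regIVA-G-N solutions

Put $\rho_n=\mathbf{c}_n^\top\mathbf{C}_n^{-1}\mathbf{c}_n\ge 0$, which vanishes exactly when $n\in Z$. By (3) and block elimination, the $n$th determinant in (1) is

$$\det\begin{bmatrix}\mathbf{C}_n&g_{nn}\mathbf{c}_n\\ g_{nn}\mathbf{c}_n^\top&1\end{bmatrix}=(1-\rho_ng_{nn}^2)\det\mathbf{C}_n.$$

It is positive at $\mathbf{G}=\mathbf{I}$ by assumption, so $\rho_n<1$. As $|\det\mathbf{W}|=|\det\mathbf{G}|$,

$$\mathcal{J}_{\mathrm{N}}=\text{const}+\frac12\sum_{n\notin Z}\log(1-\rho_ng_{nn}^2)-\log|\det\mathbf{G}|. \tag{5}$$

Because the rows are unit vectors, $g_{nn}^2\le1$, with equality exactly when $\mathbf{g}_n=\pm\mathbf{e}_n$. Also $|\det\mathbf{G}|\le1$, with equality exactly when $\mathbf{G}$ is orthogonal. This is Hadamard's inequality: the eigenvalues of $\mathbf{G}\mathbf{G}^\top$ are positive with mean $1$, so by the arithmetic–geometric mean inequality their product is at most $1$, with equality exactly when all equal $1$.

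Thus $\mathbf{G}=\mathbf{I}$ minimizes every term of (5), and a matrix minimizes the sum exactly when it too minimizes every term. This means that $\mathbf{G}$ is orthogonal and $\mathbf{g}_m=\pm\mathbf{e}_m$ for all $m\notin Z$. The remaining rows are orthogonal to these, so they vanish outside $Z$. Hence *the solutions are given by the orthogonal matrices $\mathbf{G}$ satisfying* (4).

### B. regIVA-G-A solutions

By (3),

$$\mathcal{J}_{\mathrm{A},n}=\|\mathbf{c}_n\|^2g_{nn}^2-\sum_{m\ne n}\|\mathbf{c}_m\|^2g_{nm}^2. \tag{6}$$

The choice $\mathbf{g}_n=\mathbf{e}_n$ maximizes every signed term, so a unit vector maximizes (6) exactly when it does the same. For $n\notin Z$ this means $\mathbf{g}_n=\pm\mathbf{e}_n$. For $n\in Z$ it means $g_{nm}=0$ for all $m\notin Z$. Hence *the solutions are given by the matrices $\mathbf{G}$ with unit rows satisfying* (4).

### C. Nonidentifiability for both methods

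If $n\notin Z$ or $Z=\{n\}$, then (4) forces $\mathbf{g}_n=\pm\mathbf{e}_n$, so every solution has $\mathbf{w}_n=\pm\mathbf{a}_n$.

Otherwise $Z$ contains $n$ and some $m\ne n$. Replace rows $n$ and $m$ of $\mathbf{I}$ by $(\mathbf{e}_n+\mathbf{e}_m)^\top/\sqrt2$ and $(\mathbf{e}_m-\mathbf{e}_n)^\top/\sqrt2$. The resulting $\mathbf{G}$ is orthogonal and satisfies (4), so it gives a solution of both methods. None of its rows is $\pm\mathbf{e}_n^\top$, so $s_n$ is nonidentifiable. ∎

## V. Relation to the Fisher Information

In [1], nonidentifiability for regIVA-G-N is tested by singularity of the FIM. We check directly that this test gives the same condition, so that both readings of the theorem are covered.

In this section the sources are jointly Gaussian, with the known positive definite covariances of Section II. We observe $\mathbf{z}=[\tilde{\mathbf{s}}_1^\top,\dots,\tilde{\mathbf{s}}_N^\top,\mathbf{x}^\top]^\top$, where $\mathbf{x}=\mathbf{W}^{-1}\mathbf{s}$ and $\mathbf{W}$ is the parameter.

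**Proposition 1 (null space of the FIM).** *At $\mathbf{W}=\mathbf{A}^{-1}$, the null space of the FIM consists of the directions $\mathbf{D}\mathbf{A}^{-1}$ with $\mathbf{D}$ skew-symmetric and zero outside $Z\times Z$. In particular, some null direction has a nonzero $n$th row if and only if $n\in Z$ and $|Z|\ge2$.*

*Proof:* For any $\mathbf{D}$, the curve $\mathbf{W}^{-1}=\mathbf{A}(\mathbf{I}-\epsilon\mathbf{D})$ has tangent $\dot{\mathbf{W}}=\mathbf{D}\mathbf{A}^{-1}$, where a dot denotes the derivative at $\epsilon=0$. With $\boldsymbol{\Sigma}=\operatorname{Cov}(\mathbf{z})$, the derivative of the Gaussian log-density along this curve is

$$\tfrac12\mathbf{z}^\top\boldsymbol{\Sigma}^{-1}\dot{\boldsymbol{\Sigma}}\boldsymbol{\Sigma}^{-1}\mathbf{z}-\tfrac12\operatorname{tr}(\boldsymbol{\Sigma}^{-1}\dot{\boldsymbol{\Sigma}}).$$

The Fisher information in this direction is the mean square of this polynomial. Since $\mathbf{z}$ has an everywhere positive density, it vanishes exactly when $\dot{\boldsymbol{\Sigma}}=\mathbf{0}$.

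Up to transposition, the only blocks of $\boldsymbol{\Sigma}$ that vary are $\mathrm{E}\{\mathbf{x}\mathbf{x}^\top\}$ and $\mathrm{E}\{\mathbf{x}\tilde{\mathbf{s}}_m^\top\}$. Their derivatives are

$$-\mathbf{A}(\mathbf{D}+\mathbf{D}^\top)\mathbf{A}^\top\qquad\text{and}\qquad-\mathbf{A}\mathbf{D}\mathbf{e}_m\mathbf{c}_m^\top.$$

These all vanish exactly when $\mathbf{D}$ is skew-symmetric and its columns outside $Z$ are zero. By skew-symmetry, its rows outside $Z$ are then zero as well. ∎

## VI. Conclusion

The nonidentifiability conditions of both regIVA-G methods follow from the covariance identity (3). It turns each objective into a sum whose terms are all optimized by the true demixing matrix, and the equality cases give the theorem. They also show that the two solution sets differ in only one respect: the numerical method forces the estimates indexed by $Z$ to be mutually uncorrelated, while the analytic method does not.

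Like the theorem of [1], the result concerns true covariances, exact regressors, and uncorrelated SCVs. It does not address finite-sample error or the convergence of a particular algorithm.

## References

[1] B. Gabrielson, H. Yang, T. Vu, V. Calhoun, and T. Adali, "Large-scale independent vector analysis (IVA-G) via coresets," *IEEE Transactions on Signal Processing*, vol. 73, pp. 230–244, 2025.

[2] M. Anderson, T. Adalı, and X.-L. Li, "Joint blind source separation with multivariate Gaussian model: Algorithms and performance analysis," *IEEE Transactions on Signal Processing*, vol. 60, no. 4, pp. 1672–1683, 2012.

[3] B. Gabrielson, M. Sun, M. A. B. S. Akhonda, V. D. Calhoun, and T. Adali, "Independent vector analysis with multivariate Gaussian model: A scalable method by multilinear regression," in *Proc. IEEE ICASSP*, 2023, pp. 1–5.

[4] J. Vía, M. Anderson, X.-L. Li, and T. Adalı, "Joint blind source separation from second-order statistics: Necessary and sufficient identifiability conditions," in *Proc. IEEE ICASSP*, 2011, pp. 2520–2523.

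[5] M. Anderson, G.-S. Fu, R. Phlypo, and T. Adalı, "Independent vector analysis: Identification conditions and performance bounds," *IEEE Transactions on Signal Processing*, vol. 62, no. 17, pp. 4399–4410, 2014.

[6] D. Lahat and C. Jutten, "An alternative proof for the identifiability of independent vector analysis using second order statistics," in *Proc. IEEE ICASSP*, 2016.

[7] M. Arvila, K. Nordhausen, M. Sipilä, and S. Taskinen, "Independent vector analysis – an introduction for statisticians," arXiv:2506.16175, 2025.

[8] J.-F. Cardoso and B. H. Laheld, "Equivariant adaptive source separation," *IEEE Transactions on Signal Processing*, vol. 44, no. 12, pp. 3017–3030, 1996.

[9] K. Matsuoka, M. Ohya, and M. Kawamoto, "A neural net for blind separation of nonstationary signals," *Neural Networks*, vol. 8, no. 3, pp. 411–419, 1995.

[10] D.-T. Pham, "Joint approximate diagonalization of positive definite Hermitian matrices," *SIAM Journal on Matrix Analysis and Applications*, vol. 22, no. 4, pp. 1136–1152, 2001.

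[11] P. Comon and C. Jutten, Eds., *Handbook of Blind Source Separation: Independent Component Analysis and Applications*. Academic Press, 2010.
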